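# Critical Dimension of Dynamic Minimum Variance Portfolios with an Unbounded Index Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many assets $N$ a minimum variance portfolio can contain and still match the oracle variance. The portfolio is estimated from $T$ observations of a latent factor model whose loadings are $s$-Hölder functions of an observed index. We assume pervasive factors that can be hedged, an error covariance matrix with bounded sparsity measure, and returns that are independent and sub-Gaussian given the index path.

For an i.i.d. index with an arbitrary law, $s\le 1$ and $\log N=o(T)$, we give necessary and sufficient conditions that agree up to a constant factor in $T$. For every $s>1/2$, the critical dimension is $T^{2s}$, $T(\log T)^s$, $T$ and $T^{\nu/(\nu+1)}$ for an i.i.d. uniform, Gaussian, Laplace and Student $t_\nu$ index, respectively. The Gaussian result extends to an AR(1) index. For every stationary, geometrically mixing index with a continuous marginal law of unbounded support, the critical dimension is at most $T(\log T)^{4s+2}$ along a subsequence.

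*Keywords*: Approximate factor model, Minimax lower bound, Minimum variance portfolio, Nearest neighbours, Unbounded support

*JEL classification*: C13, C14, G11

## 1 Introduction

Portfolio choice is a leading application of large covariance matrix estimation. Asset returns share common factors, so their covariance matrix is often modelled as a low-rank matrix plus a sparse one and estimated by the POET method of Fan, Liao and Mincheva (2013). To let this structure respond to market conditions, Wang, Peng, Li and Leng (2021) consider

$$X_t=\mathbf B(z_t)F_t+u_t,\qquad t=1,\dots,T, \tag{1.1}$$

where $X_t$ holds $N$ returns, $F_t$ holds $K$ latent factors and $z_t$ is an observed scalar index; see also Pelger and Xiong (2022).

Earlier dynamic covariance theory assumed a compactly supported index (Chen and Leng, 2016; Chen, Li and Linton, 2019). Wang et al. (2021) drop this assumption and prove uniform consistency of a local POET estimator on an expanding interval $[-L_T,L_T]$. They then build minimum variance portfolios with the logarithm of the VIX as index, and assess them mainly by out-of-sample standard deviation.

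A portfolio must also be held on dates when the index leaves the range seen so far. These dates are rare, but the oracle variance is only of order $1/N$, so they can dominate the out-of-sample variance. We determine what they cost, whichever covariance estimator or portfolio rule is used.

Call $N_T$ the *critical dimension* if the oracle variance is attainable up to a factor $1+o(1)$, uniformly over the model, exactly when $N=o(N_T)$. We work with $s$-Hölder loadings, pervasive and hedgeable factors, a bounded sparsity measure, and returns that are independent and sub-Gaussian given the index path. There are three main findings.

1. For an i.i.d. index with any law, $s\le1$ and $\log N=o(T)$, the critical dimension is the reciprocal of
$$G(T)=\mathsf E\Big[\min_{t\le T}|z_{T+1}-z_t|^{2s}\wedge1\Big], \tag{1.2}$$
up to a constant factor in the argument $T$ (Theorem 3).
2. For the usual tail families and every $s>1/2$, we find its exact order (Theorem 4). With Lipschitz loadings it falls from $T^2$ for a uniform index to $T\log T$ for a Gaussian one, i.i.d. or AR(1). With exponential or polynomial tails it does not depend on $s$.
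3. Every stationary, geometrically mixing index with a continuous, unbounded marginal law limits the dimension to $T(\log T)^{4s+2}$ along a subsequence (Theorem 5). No finite degree of smoothness restores the power of $T$ that compact support allows when $s>1/2$.

The main difficulty is to match the lower bounds without losing a logarithm. Near the edge of the sample, latent factors must be hedged from a bounded number of observations, so local sample moments do not concentrate. We correct a POET portfolio by a low-dimensional regression whose window grows until its Gram matrix is well conditioned.

For constant loadings, Ding, Li and Zheng (2021) prove risk consistency of an estimated minimum variance portfolio. Goldberg, Papanicolaou and Shkolnik (2022) and Gurdogan and Shkolnik (2024) identify residual factor exposure as the main error of plug-in portfolios and correct the sample eigenvectors; our regression has the same purpose. Chang, Ding, Shi and Zhang (2026) attain the oracle variance with $N\gg T$, in a framework that has $N=o(T^2)$ for pervasive factors. Guo, Box and Zhang (2017) and Fan, Wu, Yang and Zhong (2024) construct portfolios with varying loadings. To our knowledge, this literature has no lower bound or critical dimension that depends on the law of the index.

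We also draw on scalar regression theory. Unbounded designs are studied by Kohler, Krzyżak and Walk (2009), design-dependent bandwidths by Schmidt-Hieber and Zamolodtchikov (2024), and distances to the sample in noiseless recovery by Krieg and Sonnleitner (2024).

Section 2 describes the loss and the portfolio, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the Frobenius and entrywise norms, and $\sigma_{\min}$ for the smallest singular value. The vector of ones is $1_N$ and the first coordinate vector is $e_1$. For a set $I$, $n(I)$ is the number of $t\le T$ with $z_t\in I$.

## 2 Model and estimation methodology

### 2.1 Model setting

In (1.1), the conditional covariance matrix of the returns is

$$\boldsymbol\Sigma_X(x)=\mathbf B(x)\mathbf B(x)'+\boldsymbol\Sigma_u(x).$$

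The investor observes $(X_t,z_t)_{t\le T}$ and the current state $z=z_{T+1}$, and then chooses weights $w$ with $1_N'w=1$. Short sales are allowed. The loss is the relative excess variance

$$L(w)=\frac{w'\boldsymbol\Sigma_X(z)w}{R^*(z)}-1,\qquad R^*(z)=\min_{1_N'v=1}v'\boldsymbol\Sigma_X(z)v .$$

For a given law of the index process, the minimax risk is

$$\mathcal R_{N,T}=\inf_{\widehat w}\,\sup\,\mathsf E\,L(\widehat w),$$

where the supremum is over the models satisfying Assumptions 1 and 2 below. In these models $R^*(z)\asymp1/N$ uniformly in $z$. Hence $\mathsf EL(\widehat w)$ has the same order as the relative excess of the unconditional out-of-sample variance.

For $s>0$ put $p=\lceil s\rceil-1$. Let $\mathcal H(s,M)$ be the class of functions $g$ on $\mathbb R$ with $|g^{(l)}|\le M$ for $0\le l\le p$ and $|g^{(p)}(x)-g^{(p)}(y)|\le M|x-y|^{s-p}$.

### 2.2 The re-hedged portfolio

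Call $h\in[0,1]$ *$k$-admissible* if $[z-h,z+h]$ contains $p+1$ disjoint closed intervals $I$, at mutual distance at least $h/(4p+2)$, each with $n(I)\ge2k$. Let $d_k$ be the smallest $k$-admissible radius, with $d_k=1$ if there is none. The sequence $d_k$ is nondecreasing. For $s\le1$, it is the distance from $z$ to its $2k$-th nearest neighbour, capped at one.

Sort the dates $1,\dots,T$ by index value and assign them alternately to subsamples $\mathcal A$ and $\mathcal B$. If $d_k<1$, each of the $p+1$ intervals contains $k$ dates from each subsample. Selecting these by a fixed rule gives sets $\mathcal A_k\subset\mathcal A$ and $\mathcal B_k\subset\mathcal B$ of size $(p+1)k$. Put

$$\mathbf S_k=\frac1{(p+1)k}\sum_{t\in\mathcal A_k}X_tX_t',$$

and let $\mathbf V_k$ hold $K$ leading orthonormal eigenvectors of $\mathbf S_k$.

The constants $r_0<1$, $c_2$, $C_1$, $C_2$ and $C_3$ below depend only on the model constants and are fixed in the proofs. Define

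$$\tau=\min_{k\le T}\Big\{d_k^{s\wedge1}+\sqrt{(\log N)/k}\Big\},\qquad k_2=\max\{k:d_k\le r_0\},\qquad k_*=\max\{k:Nkd_k^{2s}\le1\}.$$

If the relevant set is empty, take $k_2=0$ and $k_*=1$. Let $k_1$ attain the minimum in $\tau$. Finally, define

$$w(\mathbf V,\boldsymbol\Omega)=N^{-1/2}\boldsymbol\Omega^{-1}\mathbf A(\mathbf A'\boldsymbol\Omega^{-1}\mathbf A)^{-1}e_1,\qquad \mathbf A=[N^{-1/2}1_N,\mathbf V]. \tag{2.1}$$

For positive definite $\boldsymbol\Omega$, this vector minimises $w'\boldsymbol\Omega w$ subject to $1_N'w=1$ and $\mathbf V'w=0$.

**Step 1 (initial portfolio).** If $\tau<1$, obtain $\widehat{\boldsymbol\Sigma}_u$ from $\mathbf S_{k_1}(\mathbf I-\mathbf V_{k_1}\mathbf V_{k_1}')$ by setting to zero all entries of absolute value at most $C_1(\tau+N^{-1/2})$. Let $w_0=w(\mathbf V_{k_1},\widehat{\boldsymbol\Sigma}_u)$. Use $w_0=1_N/N$ instead if $\tau\ge1$, or if this vector is undefined or has norm above $C_2N^{-1/2}$.

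**Step 2 (hedging portfolios).** If $k_2=0$, return $\widehat w=w_0$. Otherwise put $\mathbf Q=\mathbf I-1_N1_N'/N$ and $\mathbf H=N^{-1/2}\mathbf Q\mathbf V_{k_2}$. The columns of $\mathbf H$ are zero-cost portfolios.

**Step 3 (re-hedging).** Let $\phi(x)=(1,x,\dots,x^p)'$, so that $\phi\equiv1$ when $p=0$. For $k=k_*,\dots,k_2$ in turn, form

$$Y_{t,k}=\phi\Big(\frac{z_t-z}{d_k}\Big)\otimes\mathbf H'X_t,\qquad \boldsymbol\Gamma_k=\frac1k\sum_{t\in\mathcal B_k}Y_{t,k}Y_{t,k}' .$$

Stop at the first $k$ with $\lambda_{\min}(\boldsymbol\Gamma_k)\ge c_2$, and regress $w_0'X_t$ on $Y_{t,k}$ over $\mathcal B_k$ by least squares. Let $\widehat\gamma$ be the first $K$ coefficients, projected onto the ball of radius $C_3$. If no $k$ qualifies, put $\widehat\gamma=0$. Return

$$\widehat w=w_0-\mathbf H\widehat\gamma. \tag{2.2}$$

## 3 Large-sample theory

### 3.1 Technical assumptions

Fix $K\ge1$, $s>0$, $M\ge8$ and $0\le q<1$, and let $m_N\ge1$.

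**Assumption 1.** *Given $\mathcal Z=(z_1,\dots,z_{T+1})$, the vectors $X_t$ are independent and centred, with covariance matrices $\boldsymbol\Sigma_X(z_t)$. For every $v$, the conditional sub-Gaussian norm of $v'X_t$ is at most $M(v'\boldsymbol\Sigma_X(z_t)v)^{1/2}$.*

**Assumption 2.** *(a) Every entry of $\mathbf B(\cdot)$ belongs to $\mathcal H(s,M)$.*

*(b) For all $x$, $\sigma_{\min}^2([1_N,\mathbf B(x)])\ge N/M$.*

*(c) Every entry of $\boldsymbol\Sigma_u(\cdot)$ belongs to $\mathcal H(s\wedge1,M)$. For all $x$, the eigenvalues of $\boldsymbol\Sigma_u(x)$ lie in $[1/M,M]$ and $\max_i\sum_j|\sigma_{u,ij}(x)|^q\le m_N$, where $0^0=0$.*

Throughout, $N$ exceeds a constant $N_0$. The positive constants $c$, $C$ and $N_0$ depend only on $(K,s,M,q)$. In Theorems 4 and 5 they may also depend on the index process and on the bound for $m_N$.

**Remark 1.** (a) With $s=1$, Assumptions 2(a) and 2(c) parallel the loading and sparsity conditions of Wang et al. (2021), here imposed on the whole line. Assumption 2(b) makes the factors pervasive and keeps $1_N$ away from the loading space, so that factor risk can be hedged. It is a form of the diversification condition in Ding et al. (2021).

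(b) Assumption 1 leaves the index process unrestricted, but excludes serial dependence of the returns given its path. Wang et al. (2021) allow such dependence. The restriction matters only for our upper bounds, because lower bounds remain valid for any larger class.

### 3.2 General lower and upper bounds

The first two results hold for every index process.

**Theorem 1.** *Let $J_1,\dots,J_l$ be closed intervals, possibly unbounded, and let $h_1,\dots,h_l\in(0,1]$. Suppose that the open $h_j$-neighbourhoods $J_j^+$ of the $J_j$ are pairwise disjoint. Then*

$$\mathcal R_{N,T}\ge cN\sum_{j}h_j^{2s}\,\mathsf E\Big[1\{z_{T+1}\in J_j\}\exp\{-Nh_j^{2s}n(J_j^+)\}\Big]. \tag{3.1}$$

*The bound holds even if the returns are known to be conditionally Gaussian with $\boldsymbol\Sigma_u\equiv\mathbf I$.*

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $c_*>0$ such that the portfolio (2.2) satisfies, for every index path,*

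$$\mathsf E[L(\widehat w)\mid\mathcal Z]\le C\Big(N\mathcal D+\frac1{k_*}+\eta\Big), \tag{3.2}$$

*where*

$$\mathcal D=\sum_{k\ge1}e^{-c_*k}d_k^{2s},\qquad \eta=1\wedge m_N^2(\tau^2+N^{-1})^{1-q}.$$

*In particular, $\mathcal R_{N,T}\to0$ if $m_N$ is bounded, $N\to\infty$, $N\mathsf E\mathcal D\to0$ and $\tau\to0$ in probability.*

**Remark 2.** The three terms in (3.2) come from gaps in the index sample, from noise in the hedge, and from POET estimation. The POET error $\eta$ is not multiplied by $N$. The weights in $\mathcal D$ decay geometrically, so the gap term is governed by the first few neighbours of $z$, however large $N$ is.

### 3.3 The critical dimension

Suppose first that the index is i.i.d. with law $P$. Write $P(x,r)=P([x-r,x+r])$ and define

$$b(x)=1\wedge\inf\{r\ge0:NTr^{2s}P(x,r)\ge1\},\qquad W_{N,T}=\int b(x)^{2s}\,dP(x).$$

The function $b$ is the spread function of Schmidt-Hieber and Zamolodtchikov (2024), adapted to noise level $N^{-1/2}$. Let $G$ be as in (1.2), with its argument rounded down and $G(0)=1$.

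**Theorem 3.** *Let the index be i.i.d. with an arbitrary law $P$.*

*(a) For every $s>0$,*
$$\mathcal R_{N,T}\ge cN\{G(2T)+W_{N,T}\}.$$

*(b) If $s\le1$ and $\log N\le cT$, then*
$$\mathcal R_{N,T}\le CN\{G(cT)+W_{N,T}\}+C\,\mathsf E\eta .$$

*(c) Let $s\le1$, let $P$ be fixed and $m_N$ bounded, and let $N,T\to\infty$ with $\log N=o(T)$. Then $\mathcal R_{N,T}\to0$ if $NG(cT)\to0$, and only if $NG(2T)\to0$.*

**Remark 3.** The law $P$ needs no density and no moments, and the constants do not depend on it. A point mass gives the static factor model. Then $G=0$, and the oracle variance is attainable whenever $\log N=o(T)$. The polynomial limits found below are therefore due to the variation of the loadings.

The next theorem allows higher smoothness and gives exact orders. In the i.i.d. cases, $f$ denotes the density of the index.

**Theorem 4.** *Let $s>1/2$, let $m_N$ be bounded, and define $N_T$ as follows.*

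| Case | Index process | $N_T$ |
|---|---|---|
| (i) | i.i.d., $f\asymp1$ on $[-1,1]$ and $f=0$ elsewhere | $T^{2s}$ |
| (ii) | i.i.d., $f(x)\asymp\exp(-a\lvert x\rvert^\kappa)$, $a>0$, $\kappa\ge1$ | $T(\log T)^{2s(1-1/\kappa)}$ |
| (iii) | i.i.d., $f(x)\asymp(1+\lvert x\rvert)^{-1-\nu}$, $\nu>0$ | $T^{\nu/(\nu+1)}$ |
| (iv) | Gaussian AR(1), $N(0,1)$ marginal, fixed coefficient $\lvert\rho\rvert<1$ | $T(\log T)^s$ |

*As $N,T\to\infty$, we have $\mathcal R_{N,T}\to0$ if and only if $N=o(N_T)$. Moreover, for large $T$,*

$$\mathcal R_{N,T}\asymp N/N_T \tag{3.3}$$

*for all $N\ge N_T$. In cases (ii)–(iv), there is $\epsilon>0$ such that (3.3) holds for all $N\ge N_TT^{-\epsilon}$.*

**Remark 4.** (a) Remark 3 of Wang et al. (2021) considers a Gaussian index with $L_T=\sqrt{\log\log T}$. Our Gaussian lower bound uses two models whose loadings are constant and identical on that interval. They differ only beyond a point near $\sqrt{2\log T}$, so no improvement of the convergence rate on $[-L_T,L_T]$ can reduce the loss.

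(b) The rare dates are visible in a backtest. Take an i.i.d. Gaussian index and the quantities $u,h$ from the proof. With probability bounded away from zero, the first exceedance of $u$ occurs in $(T,2T]$ and overshoots it by at least $h$. On that date any portfolio has variance at least $c(\log T)^{-s}$ in one of the two models. The oracle variances over all $T$ dates add up to only $O(T/N)$.

The last result shows that a limit near $T$ is not special to these families. Part (a) uses the mixing condition of Wang et al. (2021).

**Theorem 5.** *Let the index process be strictly stationary.*

*(a) Suppose that its $\alpha$-mixing coefficients decay geometrically and that its marginal law is continuous with unbounded support. For every $s>0$, there are infinitely many $T$ such that*

$$\mathcal R_{N,T}\ge\frac{cN}{T(\log T)^{4s+2}}\qquad\text{for all }N\ge N_0 .$$

*(b) Let $s\ge1$ and let $m_N$ be bounded. Without any mixing condition, $\mathcal R_{N,T}\to0$ whenever $N\to\infty$ and $N(1+\mathsf E\max_{t\le T+1}|z_t|)=o(T)$.*

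If $|z_t|$ has an exponential moment, the condition in (b) holds for $N=o(T/\log T)$. For such an index satisfying the conditions of (a), with $s\ge1$ and bounded $m_N$, dimensions $N\asymp T^\theta$ are thus feasible for $\theta<1$ and infeasible for $\theta>1$.

## 4 Conclusions

Under Assumptions 1 and 2, an unbounded index limits the number of assets for which any rule can match the oracle variance. We have characterised this limit through nearest-neighbour distances for i.i.d. indices and $s\le1$, and found its exact order for standard tail families and all $s>1/2$.

Three questions remain open. We have no matching upper bound for arbitrary index laws when $s>1$. Our portfolio uses $K$, $s$ and $M$, and we have not studied adaptation to them. Finally, the upper bounds do not cover feedback from returns to future values of the index.

## Appendix A: Proofs of the mathematical results

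### Appendix A.1: Some technical lemmas

We use four standard facts.

- **(F1)** An average of at least $k$ independent centred variables with bounded sub-exponential norms exceeds $x$ in absolute value with probability at most $2e^{-ck(x\wedge x^2)}$. Consequently its $L^r$ norm is at most $C(\sqrt{r/k}+r/k)$ for $r\ge2$ (Vershynin, 2018, Section 2.8).
- **(F2)** Let $\mathbf L$ be positive semidefinite of rank $K$, and let $\mathbf V$ hold $K$ leading eigenvectors of a symmetric matrix $\mathbf S$. Some orthonormal basis $\mathbf U$ of the range of $\mathbf L$ satisfies $\|\mathbf V-\mathbf U\|\le\sqrt{8K}\,\|\mathbf S-\mathbf L\|/\lambda_K(\mathbf L)$ (Yu, Wang and Samworth, 2015).
- **(F3)** Moore–Penrose inverses satisfy $\|\mathbf L_1^+-\mathbf L_2^+\|\le3(\|\mathbf L_1^+\|\vee\|\mathbf L_2^+\|)^2\|\mathbf L_1-\mathbf L_2\|$ (Wedin, 1973).
- **(F4)** For probability measures, $\int dP_+\wedge dP_-\ge\frac12\exp\{-\mathrm{KL}(P_+,P_-)\}$ (Tsybakov, 2009, Lemma 2.6).

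In Lemmas 1–3, Assumptions 1 and 2 hold and we condition on $\mathcal Z$. Write $\mathbf B=\mathbf B(z)$ and $\boldsymbol\Sigma_u=\boldsymbol\Sigma_u(z)$, and let $\mathbf U$ be an orthonormal basis of the range of $\mathbf B$. The portfolio $\bar w=w(\mathbf U,\boldsymbol\Sigma_u)$ does not depend on the choice of basis.

By Assumption 2, the eigenvalues of $\mathbf B'\mathbf B/N$ lie in $[1/M,KM^2]$. The singular values of $N^{-1/2}[1_N,\mathbf B]$ and of $[N^{-1/2}1_N,\mathbf U]$ lie in $[c,C]$. Also,

$$\|\boldsymbol\Sigma_X(x)-\boldsymbol\Sigma_X(z)\|_{\max}\le C|x-z|^{s\wedge1}. \tag{A.1}$$

**Lemma 1.** *We have $\|\bar w\|\le CN^{-1/2}$ and $R^*(z)\asymp1/N$. If $1_N'w=1$, then*

$$L(w)\le C\big(N\|\mathbf B'w\|^2+N\|w-\bar w\|^2+N^{-1}\big).$$

**Proof.** Apply (2.1) with $\mathbf V=N^{-1/2}\mathbf B$. This gives the bound on $\|\bar w\|$ and shows that $\boldsymbol\Sigma_u\bar w=\mu_01_N+\mathbf B\mu$ with $\|\mu\|\le C/N$. Thus $R^*(z)\le\bar w'\boldsymbol\Sigma_u\bar w\le C/N$. Every feasible $w$ has $\|w\|^2\ge1/N$, so $R^*(z)\ge1/(MN)$.

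Since $1_N'(w-\bar w)=0$ and $\mathbf B'\bar w=0$,

$$w'\boldsymbol\Sigma_X(z)w=\bar w'\boldsymbol\Sigma_u\bar w-\|\mu\|^2+\|\mathbf B'w+\mu\|^2+(w-\bar w)'\boldsymbol\Sigma_u(w-\bar w).$$

It follows that $R^*(z)\ge\bar w'\boldsymbol\Sigma_u\bar w-\|\mu\|^2$. The excess variance is therefore at most the sum of the last two terms. Divide by $R^*(z)$. ∎

**Lemma 2.** *For suitable $C_1$ and $C_2$, $N\,\mathsf E\|w_0-\bar w\|^2\le C\eta$.*

**Proof.** Choose $C_2\ge1+\sqrt N\|\bar w\|$ using Lemma 1, and put $\varepsilon=\tau+N^{-1/2}$. The quantity $N\|w_0-\bar w\|^2$ is always bounded. We may therefore assume that $m_N\varepsilon^{1-q}$, and hence $\varepsilon$, is below a small constant. Then $k_1>\log N$.

Write $\mathbf S=\mathbf S_{k_1}$ and $\mathbf V=\mathbf V_{k_1}$. By (F1), (A.1) and a union bound, $\|\mathbf S-\boldsymbol\Sigma_X(z)\|_{\max}\le C\tau$ outside an event of probability at most $1/N\le\eta$. We work outside that event.

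Put $\mathbf L=\mathbf B\mathbf B'$ and $\widehat{\mathbf L}=\mathbf S\mathbf V\mathbf V'$. The rows of $\mathbf L$ have norm at most $C\sqrt N$, and those of $\mathbf S-\mathbf L$ have norm at most $C\sqrt N\varepsilon$. Hence $\|\mathbf S-\mathbf L\|\le CN\varepsilon$. Weyl's inequality gives $\|\widehat{\mathbf L}-\mathbf L\|\le CN\varepsilon$ and $\lambda_K(\widehat{\mathbf L})\ge N/(2M)$. By (F2) and (F3),

$$\|\mathbf V-\mathbf U\|\le C\varepsilon,\qquad\|\widehat{\mathbf L}^+-\mathbf L^+\|\le C\varepsilon/N .$$

Comparing the entries of $\widehat{\mathbf L}=\mathbf S\widehat{\mathbf L}^+\mathbf S$ and $\mathbf L=\mathbf L\mathbf L^+\mathbf L$ now gives $\|\widehat{\mathbf L}-\mathbf L\|_{\max}\le C\varepsilon$. We can thus choose $C_1$ so that $\|\mathbf S-\widehat{\mathbf L}-\boldsymbol\Sigma_u\|_{\max}\le C_1\varepsilon/2$.

After thresholding, the error in entry $(i,j)$ is at most $3(|\sigma_{u,ij}|\wedge C_1\varepsilon)$. Summing along rows, as in Bickel and Levina (2008), gives $\|\widehat{\boldsymbol\Sigma}_u-\boldsymbol\Sigma_u\|\le Cm_N\varepsilon^{1-q}$.

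All matrices inverted in (2.1) have bounded inverses in a fixed spectral-norm neighbourhood of $(\mathbf U,\boldsymbol\Sigma_u)$. So $\sqrt N\,w(\cdot,\cdot)$ is Lipschitz there, and

$$\sqrt N\|w(\mathbf V,\widehat{\boldsymbol\Sigma}_u)-\bar w\|\le Cm_N\varepsilon^{1-q}\le1 .$$

In particular, Step 1 retains this vector, and the lemma follows. ∎

**Lemma 3.** *Let $c_1=1/(2M^2\sqrt K)$ and let $r_0$ be small enough. If $k_2\ge1$, the event*

$$\mathcal E=\{\sigma_{\min}(\mathbf B(x)'\mathbf H)\ge c_1\text{ for all }|x-z|\le r_0\}$$

*has probability at least $1-Ce^{-ck_2}$.*

**Proof.** Write $\mathbf S=\mathbf S_{k_2}$. By (F1) and Minkowski's inequality in $L^{r/2}$, the $L^r$ norm of $\|\mathbf S-\mathsf E\mathbf S\|_F/N$ is at most $C(\sqrt{r/k_2}+r/k_2)$. Fix $\delta>0$ and take $r$ to be a small multiple of $k_2$. Markov's inequality gives

$$\mathsf P(\|\mathbf S-\mathsf E\mathbf S\|_F>\delta N)\le Ce^{-c_\delta k_2}.$$

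If this choice has $r<2$, the bound is trivial.

By (A.1), $\|\mathsf E\mathbf S-\mathbf B\mathbf B'\|\le CNr_0^{s\wedge1}+M$. Outside the exceptional event, (F2) therefore gives $\|\mathbf V_{k_2}-\mathbf U\|\le C(\delta+r_0^{s\wedge1}+1/N)$.

Assumption 2(b) implies $\mathbf B'\mathbf Q\mathbf B\succeq(N/M)\mathbf I$. Up to rotation $\mathbf U=\mathbf B(\mathbf B'\mathbf B)^{-1/2}$, so $\sigma_{\min}(N^{-1/2}\mathbf B'\mathbf Q\mathbf U)\ge2c_1$. For $|x-z|\le r_0$, the matrix $\mathbf B(x)'\mathbf H$ is within $C(\delta+r_0^{s\wedge1}+1/N)$ of $N^{-1/2}\mathbf B'\mathbf Q\mathbf U$. This is at most $c_1$ when $\delta$ and $r_0$ are small and $N_0$ is large. ∎

The last lemma is a Whitney-type covering argument.

**Lemma 4.** *Let $r:\mathbb R\to[0,1]$ be 1-Lipschitz and let $P$ be a probability measure. There are finitely many points $x_j$, with $r_j=r(x_j)>0$, such that the intervals $(x_j-r_j/2,x_j+r_j/2)$ are disjoint and*

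$$\sum_jr_j^{2s}P(x_j,r_j/4)\ge c\int r^{2s}\,dP .$$

**Proof.** Take a maximal family of points with $r_j>0$ whose open intervals of radius $r_j/20$ are disjoint. It is countable. If $r(x)>0$, then $|x-x_j|<(r(x)+r_j)/20$ for some $j$. The Lipschitz property gives $|x-x_j|\le r_j/4$ and $r(x)\le5r_j/4$. The whole family thus satisfies the inequality with $c=(4/5)^{2s}$.

If the intervals of radii $r_i/2$ and $r_j/2$ meet, then $r_i/r_j\in[1/3,3]$ and $|x_i-x_j|\le2r_j$. Since the small intervals are disjoint, each large interval meets a bounded number of others. Greedy colouring splits the large intervals into a bounded number of disjoint families. Keep the family with the largest sum, and then a finite part of it carrying half that sum. ∎

### Appendix A.2: Proofs of the main theorems

**Proof of Theorem 1.** Let the first $2^K\lfloor N/2^K\rfloor$ rows of $\mathbf B^0$ list each vector of $\{-1,1\}^K$ equally often, and let its other rows be zero. Its columns are orthogonal to each other and to $1_N$, and have squared norm at least $N/2$.

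Take independent standard Gaussian factors and errors, independent of the index, and

$$\mathbf B(x)=\mathbf B^0+g(x)1_Ne_1',\qquad g\in\mathcal H(s,1/2).$$

The matrix $[1_N,\mathbf B(x)]$ is $[1_N,\mathbf B^0]$ times a matrix within $1/2$ of the identity. Its smallest squared singular value is thus at least $N/8$, and Assumptions 1 and 2 hold.

Let $L_\pm$ be the losses when $g(z)=\pm a$, where $0\le a\le1/2$. Let $\beta$ be the first column of $\mathbf B^0$. A feasible $w$ has variance at least $(\beta'w\pm a)^2+1/N$, whose average over the two signs is at least $a^2+1/N$. The portfolio $1_N/N\mp a\beta/\|\beta\|^2$ has variance at most $(1+2a^2)/N$. Therefore

$$\frac{L_+(w)+L_-(w)}2\ge\frac{1+Na^2}{1+2a^2}-1\ge\frac{Na^2}3. \tag{A.2}$$

By smoothing indicators, choose $\psi_j:\mathbb R\to[0,1]$ equal to one on $J_j$, supported in $J_j^+$, and with $|\psi_j^{(i)}|\le Ch_j^{-i}$ for $i\le p+1$. Then $h_j^s\psi_j\in\mathcal H(s,C)$. The supports are disjoint, so for a small constant $c_0\le1/2$,

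$$g=c_0\sum_j\omega_jh_j^s\psi_j\in\mathcal H(s,1/2)\qquad\text{for all signs }\omega_j=\pm1.$$

Draw the signs independently and uniformly. Condition on a path with $z\in J_j$ and on all signs except $\omega_j$. Then $g(z)=\pm a$ with $a=c_0h_j^s$. The two laws of the data differ only at the $n(J_j^+)$ dates with $z_t\in J_j^+$.

Revealing $F_t$ can only increase the Kullback–Leibler divergence. Given $F_t$, the two means differ by $2a\psi_j(z_t)F_{1t}1_N$. Each such date therefore contributes at most $2Na^2\le Nh_j^{2s}$. By (A.2) and (F4), the conditional Bayes risk is at least $(Na^2/6)\exp\{-Nh_j^{2s}n(J_j^+)\}$. Averaging over the path proves (3.1). ∎

**Proof of Theorem 2.** Condition on $\mathcal Z$. We always have $\|\widehat w\|\le CN^{-1/2}$, and hence $L(\widehat w)\le CN$. Since $d_{k_2+1}>r_0$,

$$e^{-ck_2}\le C\mathcal D\qquad\text{whenever }c_*\le c. \tag{A.3}$$

This settles the case $k_2=0$. By Lemma 3, it also bounds the contribution of $\mathcal E^c$ by $CN\mathcal D$.

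Now let $k_2\ge1$. For $N\ge r_0^{-2s}$ we have $k_*\le k_2$. Condition further on the returns in $\mathcal A$, and suppose that $\mathcal E$ holds. Then $w_0$ and $\mathbf H$ are fixed, and the law of the returns in $\mathcal B$ is unchanged.

*The exact hedge.* For $|x-z|\le r_0$, put

$$\gamma(x)=(\mathbf B(x)'\mathbf H)^{-1}\mathbf B(x)'w_0 .$$

The vector $w_0$ and the columns of $\mathbf H$ have bounded $\ell_1$ norms. The entries of $\mathbf B(\cdot)'w_0$ and $\mathbf B(\cdot)'\mathbf H$ therefore lie in $\mathcal H(s,C)$. By Cramer's rule and the definition of $\mathcal E$, the function $\gamma$ has bounded $s$-Hölder norm on this interval. Choose $C_3$ to bound $\|\gamma(z)\|$, and let $\gamma_p$ be the Taylor polynomial of $\gamma$ of degree $p$ at $z$.

*The regression at level $k\le k_2$.* For $t\in\mathcal B_k$, put $v_t=w_0-\mathbf H\gamma_p(z_t)$. Then

$$w_0'X_t=\theta_k'Y_{t,k}+v_t'X_t,$$

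where the first $K$ coordinates of $\theta_k$ equal $\gamma(z)$. The least squares error is $\boldsymbol\Gamma_k^{-1}\xi_k$, with $\xi_k=k^{-1}\sum_{t\in\mathcal B_k}Y_{t,k}\,v_t'X_t$.

We have $\|v_t\|\le CN^{-1/2}$ and

$$\|\mathbf B(z_t)'v_t\|=\|\mathbf B(z_t)'\mathbf H\{\gamma(z_t)-\gamma_p(z_t)\}\|\le Cd_k^s .$$

Consequently,

$$\mathsf{Var}(v_t'X_t)\le C(d_k^{2s}+N^{-1}),\qquad\|\mathbf H'\boldsymbol\Sigma_X(z_t)v_t\|\le C(d_k^s+N^{-1}).$$

The second inequality bounds the mean of $\xi_k$. The coordinates of $Y_{t,k}$ have bounded sub-Gaussian norms, so the first inequality and Assumption 1 bound the $L^4$ norm of each summand by $C(d_k^s+N^{-1/2})$. Independence gives

$$(\mathsf E\|\xi_k\|^4)^{1/2}\le C\Big(d_k^{2s}+\frac1{N^2}+\frac1{Nk}\Big). \tag{A.4}$$

*The stopping rule.* Arrange $\mathcal B_k$ into $k$ tuples, each with one date from each of the $p+1$ intervals. Within a tuple, the rescaled index values lie in $[-1,1]$ and are $1/(4p+2)$-separated. Their Vandermonde matrix therefore has a bounded inverse. Also $\mathbf H'\boldsymbol\Sigma_X(z_t)\mathbf H\succeq c_1^2\mathbf I$.

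Thus $\mathsf E\boldsymbol\Gamma_k\succeq2c_2\mathbf I$ for a constant $c_2>0$, and (F1) gives

$$\mathsf P(\lambda_{\min}(\boldsymbol\Gamma_k)<c_2)\le Ce^{-ck}.$$

Stopping at $k>k_*$ requires failure at $k-1$, and never stopping requires failure at $k_2$. On stopping at $k$, we have $\|\widehat\gamma-\gamma(z)\|\le\|\xi_k\|/c_2$. By the Cauchy–Schwarz inequality,

$$\mathsf E\|\widehat\gamma-\gamma(z)\|^2\le C\mathsf E\|\xi_{k_*}\|^2+C\sum_{k_*<k\le k_2}e^{-ck}(\mathsf E\|\xi_k\|^4)^{1/2}+Ce^{-ck_2}.$$

Either $Nd_{k_*}^{2s}\le1/k_*$, or $k_*=1$ and $d_{k_*}^{2s}\le C\mathcal D$. For small $c_*$, (A.3) and (A.4) now give

$$N\,\mathsf E\|\widehat\gamma-\gamma(z)\|^2\le C\big(N\mathcal D+k_*^{-1}+N^{-1}\big). \tag{A.5}$$

*The loss.* We have $\mathbf B'\widehat w=\mathbf B'\mathbf H\{\gamma(z)-\widehat\gamma\}$. Since $\mathbf B'\bar w=0$, we also have $\|\gamma(z)\|\le C\sqrt N\|w_0-\bar w\|$. Lemma 1 therefore yields, on $\mathcal E$,

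$$L(\widehat w)\le C\big(N\|\widehat\gamma-\gamma(z)\|^2+N\|w_0-\bar w\|^2+N^{-1}\big).$$

Together with (A.5), Lemma 2 and $1/N\le\eta$, this proves (3.2).

Finally, the definition of $k_*$ gives, for every $k$,

$$k_*^{-1}\le k^{-1}+Nkd_k^{2s}\le k^{-1}+ke^{c_*k}N\mathcal D .$$

So $N\mathsf E\mathcal D\to0$ implies $\mathsf Ek_*^{-1}\to0$. The other stated conditions imply $\mathsf E\eta\to0$, which proves the last claim. ∎

**Proof of Theorem 3.** (a) We apply Lemma 4 twice, each time followed by Theorem 1 with $J_j=[x_j-r_j/4,x_j+r_j/4]$ and $h_j=r_j/4$.

First take $r=b$. This function is 1-Lipschitz, because $P(y,h+|x-y|)\ge P(x,h)$. By its definition, $Nh_j^{2s}\,TP(J_j^+)\le1$. Independence and Jensen's inequality bound the expectation in (3.1) below by $P(J_j)/e$. Hence $\mathcal R_{N,T}\ge cNW_{N,T}$.

Next, for $0<v<1$, take the 1-Lipschitz function $r^{(v)}(x)=1\wedge\inf\{r\ge0:P(x,r)\ge v\}$, and put $D(v)=\int(r^{(v)})^{2s}dP$. Now $P(J_j^+)\le v$. Keeping only the event $n(J_j^+)=0$ in (3.1) gives

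$$\mathcal R_{N,T}\ge cN(1-v)^TD(v).$$

The map $v\mapsto r^{(v)}(x)$ is the quantile function of $|z_1-x|\wedge1$. Using the density of the minimum of $2T$ uniform variables,

$$G(2T)=\int_0^12T(1-v)^{2T-1}D(v)\,dv\le2\sup_v(1-v)^TD(v).$$

This proves (a).

(b) Here $p=0$. For $r<1$, we have $d_k>r$ if and only if $n_r<2k$, where $n_r=n([z-r,z+r])$ is binomial given $z$. Therefore

$$\sum_ke^{-c_*k}\mathsf P(d_k>r\mid z)\le C\,\mathsf E[e^{-c_*n_r/2}\mid z]\le Ce^{-cTP(z,r)}.$$

Separating the cases $P(z,r)\le1/2$ and $P(z,r)>1/2$, the last expression is at most $C\{1-P(z,r)\}^{cT/2}+Ce^{-cT/2}$. Integrating against $2sr^{2s-1}dr$ on $(0,1)$ and against $P$ gives

$$\mathsf E\mathcal D\le C\{G(cT)+e^{-cT}\}. \tag{A.6}$$

When $(\log N)/T$ is small enough, $Ne^{-cT}\le1/N\le\eta$.

It remains to show that $\mathsf E[k_*^{-1}\mid z]\le C/\lambda$, where $\lambda=1/(Nb(z)^{2s})$. This is trivial for $\lambda\le8$. Otherwise $b(z)<1$, and right continuity gives $TP(z,b(z))\ge\lambda$. Put $k=\lfloor\lambda/4\rfloor$. Chernoff's bound gives $d_k\le b(z)$ with probability at least $1-e^{-\lambda/8}$, and then $k_*\ge k$. Theorem 2 now proves (b).

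(c) Necessity follows from (a). For sufficiency, (A.6) gives $N\mathsf E\mathcal D\to0$. Choose $k$ with $k/\log N\to\infty$ and $k/T\to0$. Since $z$ lies in the support of $P$ almost surely, $d_k\to0$ in probability, and so does $\tau$. Apply Theorem 2. ∎

**Proof of Theorem 4.** *Lower bounds.* In case (i), $P(z,1/T)\le C/T$, so $G(2T)\ge cT^{-2s}$. In case (iii), $P(z,1)\le C/T$ when $|z|\ge T^{1/(\nu+1)}$, so $G(2T)\ge cT^{-\nu/(\nu+1)}$. In both cases Theorem 3(a) gives

$$\mathcal R_{N,T}\ge cN/N_T. \tag{A.7}$$

In cases (ii) and (iv), with $\kappa=2$ in the latter, choose $u$ so that $\pi:=\mathsf P(z>u)=1/(8T)$. Put $h=(\log T)^{1/\kappa-1}$. Theorem 1 with the single interval $[u+h,\infty)$ gives

$$\mathcal R_{N,T}\ge cNh^{2s}\,\mathsf P\Big(z_{T+1}\ge u+h,\ \max_{t\le T}z_t\le u\Big). \tag{A.8}$$

In case (ii), $\mathsf P(z>x)\asymp x^{1-\kappa}e^{-ax^\kappa}$ for large $x$, and $u\asymp(\log T)^{1/\kappa}$. Thus $\mathsf P(z\ge u+h)\ge c\pi$. By independence, the probability in (A.8) is at least $c/T$.

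In case (iv), $\mathsf P(z\ge u+h)/\pi\to e^{-\sqrt2}>1/5$. The transition operator is self-adjoint on $L^2(P)$, where $P=N(0,1)$, with eigenvalues $\rho^i$, $i\ge0$. This gives $\mathsf P(z_1>u,z_{1+l}>u)\le\pi^2+|\rho|^l\pi$. Uniformly in $l\ge1$, the same probability is at most

$$\mathsf P(z_1+z_{1+l}>2u)\le\mathsf P\big(z>u\sqrt{2/(1+|\rho|)}\big)=o(\pi).$$

Its sum over $l\le T$ is therefore at most $T\pi^2+o(\pi)=(1/8+o(1))\pi$. By a union bound, the probability in (A.8) is again at least $c/T$. This proves (A.7) in all cases.

*Counts.* Fix $\lambda>0$, and let an interval $I$ and an event $E$ be determined by $z$. We claim that, for large $T$,

$$\mathsf E[1_Ee^{-\lambda n(I)}]\le\mathsf E[1_Ee^{-cTP(I)}]+Ce^{-cT}. \tag{A.9}$$

This is immediate for an i.i.d. index. In case (iv), count only the even dates up to $T/2$, of which there are $n_0=\lfloor T/4\rfloor$. By the Markov property and Pinsker's inequality, replacing $z$ by an independent copy changes the joint law by at most $Ce^{-cT}$ in total variation. We may thus treat $I$ as fixed.

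We use a standard spectral argument (cf. León and Perron, 2004). Let $\mathcal K$ be the two-step transition operator, which is positive semidefinite, and let $\mathcal M$ be multiplication by $e^{-\lambda1_I/2}$. For a unit vector $\varphi\in L^2(P)$,

$$\langle\mathcal M\varphi,\mathcal K\mathcal M\varphi\rangle\le\rho^2+(1-\rho^2)\langle\varphi,\mathcal M1\rangle^2\le1-(1-\rho^2)(1-e^{-\lambda})P(I).$$

The Laplace transform of the count is $\langle\mathcal M1,(\mathcal M\mathcal K\mathcal M)^{n_0-1}\mathcal M1\rangle\le e^{-cTP(I)}$. This proves (A.9).

*The gap term.* Let $f_0$ be the even reference function $1_{[-1,1]}$, $e^{-a|x|^\kappa}$ or $(1+|x|)^{-1-\nu}$. In case (iv), take $a=1/2$ and $\kappa=2$.

For $z\ge0$ and $0<h<1$, split $[z-h,z-h/2]$ into $2p+1$ equal closed intervals and keep the odd-numbered ones. For $z<0$, use the mirror image. Each retained interval has probability at least $chf_0(|z|-h/2)$. If each contains $2k$ observations, then $d_k\le h$. Summing over $k$ as in the proof of (A.6) and using (A.9),

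$$\mathsf E\mathcal D\le C\int_0^1h^{2s-1}\int_0^\infty f_0(x)e^{-cThf_0(x-h/2)}\,dx\,dh+Ce^{-cT}.$$

The range $x\le2$ contributes $O(T^{-2s})$, which settles case (i). In case (iii), the double integral is at most

$$C\int_0^\infty f_0(x)\{1\wedge(Tf_0(x))^{-2s}\}\,dx\le CT^{-\nu/(\nu+1)},$$

as is seen by splitting at $x=T^{1/(\nu+1)}$.

In cases (ii) and (iv), for $x>2$ put $y=x-h/2$. Convexity gives $f_0(x)\le f_0(y)e^{-chy^{\kappa-1}}$. Substitute $v=f_0(y)$ and write $\ell(v)=y^{\kappa-1}\ge1$. After integration over $h$, the contribution of $x>2$ is at most

$$C\int_0^{f_0(1)}\frac{dv}{\ell(v)\{\ell(v)+Tv\}^{2s}} .$$

For $v\le T^{-1/2}$ we have $\ell(v)\ge c\ell_T$, where $\ell_T=(\log T)^{1-1/\kappa}$. Since $2s>1$, this range contributes $O(T^{-1}\ell_T^{-2s})$. The remaining range contributes $O(T^{-s-1/2})$. In all four cases, therefore,

$$\mathsf E\mathcal D\le C/N_T. \tag{A.10}$$

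*The other terms.* Since $k_*^{-1}+\eta\le2$, the bounds (3.2), (A.7) and (A.10) prove (3.3) for $N\ge N_T$.

Suppose now that $N\le N_T$. Choose $\delta>0$ with $2s(1-3\delta)>1+2\delta$, and put $k=\lceil T^\delta\rceil$ and $h=T^{3\delta-1}$. Apply (A.9) with $\lambda=1$ and $E=\{f_0(z)\ge T^{-\delta}\}$. For some $\delta'>0$,

$$\mathsf P(d_k>h)\le\mathsf P(E^c)+Ce^{2k}\big(e^{-cT^{2\delta}}+e^{-cT}\big)\le CT^{-\delta'}.$$

On $\{d_k\le h\}$ we have $\tau\le h^{s\wedge1}+\sqrt{(\log N)/k}$, which is polynomially small in $T$. Theorem 2 and (A.10) then give $\mathcal R_{N,T}\to0$ when $N=o(N_T)$. The converse follows from (A.7).

In cases (ii)–(iv) we also have $Nkh^{2s}\le1$ for large $T$, so $k_*\ge k$ on the same event. Hence $\mathsf E(k_*^{-1}+\eta)\le C(T^{-\delta''}+N^{q-1})$ for some $\delta''>0$. If $N\ge N_TT^{-\epsilon}$ with $\epsilon$ small, this is at most $CT^{-\epsilon}\le CN/N_T$. ∎

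**Proof of Theorem 5.** (a) By symmetry, assume that the support is unbounded above. Choose $u_j$ with $\mathsf P(z>u_j)=2^{-j}$, and put $\delta=1/(4s)$. Since $u_j\to\infty$, we have $u_{j+1}-u_j\ge j^{-1-\delta}$ for infinitely many $j$. Fix a large such $j$.

Divide $(u_j,u_j+j^{-1-\delta})$ into $\lceil j^{1+\delta}\rceil$ equal parts. One of them, $(u,u+h)$, has probability at most $2^{-j}j^{-1-\delta}$. Its length satisfies $h^{2s}\ge cj^{-4s-1}$. Define

$$\pi_n=\mathsf P\big(z_{n+1}\ge u+h,\ z_t\le u\text{ for all }t\le n\big).$$

Then $\pi_n\le2^{-j}$, and stationarity makes $\pi_n$ nonincreasing in $n$.

Let $n_1=Aj2^{j+1}$, where $A$ is a large fixed integer. Looking only at dates that are multiples of $Aj$, the mixing condition gives

$$\mathsf P\Big(\max_{t\le n_1}z_t\le u\Big)\le(1-2^{-j-1})^{2^{j+1}}+2^{j+1}\alpha(Aj)\le e^{-1}+o(1).$$

The probability of visiting $(u,u+h)$ by time $n_1$ is at most $2Aj^{-\delta}=o(1)$. So, with probability at least $1/2$, the first exceedance of $u$ occurs by time $n_1$ and has value at least $u+h$. That is, $\sum_{0\le n<n_1}\pi_n\ge1/2$.

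Take $T=2^{j-2}$. The terms with $n<T$ sum to at most $1/4$, so monotonicity gives $\pi_T\ge1/(4n_1)\ge c/(jT)$. Theorem 1 with the interval $[u+h,\infty)$ yields

$$\mathcal R_{N,T}\ge cNh^{2s}\pi_T\ge\frac{cN}{Tj^{4s+2}} .$$

(b) The model class for $s\ge1$ is contained in that for $s=1$, so take $s=1$. We use a counting argument in the manner of Kulkarni and Posner (1995). Let $d_k(t)$ be the radius $d_k$ computed for the state $z_t$ from the sample $z_1,\dots,z_{t-1}$. Removing observations cannot reduce a radius, so stationarity gives $\mathsf Ed_k^2\le\mathsf Ed_k(t)^2$ for $t\le T+1$.

Put $\Lambda=\max_{t\le T+1}|z_t|$. For $0<r<1$, cover $[-\Lambda,\Lambda]$ by at most $2\Lambda/r+1$ intervals of length $r$. Only the first $2k$ visits to each interval can have $d_k(t)>r$. Hence

$$\sum_{t\le T+1}d_k(t)^2\le\int_0^12r\cdot2k(2\Lambda/r+1)\,dr\le8k(1+\Lambda).$$

Thus $\mathsf Ed_k^2\le8k(1+\mathsf E\Lambda)/T$ for every $k$, and so $N\mathsf E\mathcal D\to0$. Taking $k=\lceil\log^2N\rceil$ shows that $\tau\to0$ in probability. Theorem 2 completes the proof. ∎

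## References

BICKEL, P. AND LEVINA, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* **36**, 2577–2604.

CHANG, J., DING, Y., SHI, Z. AND ZHANG, B. (2026). Zero variance portfolio. arXiv:2602.19462.

CHEN, J., LI, D. AND LINTON, O. (2019). A new semiparametric estimation approach for large dynamic covariance matrices with multiple conditioning variables. *Journal of Econometrics* **212**, 155–176.

CHEN, Z. AND LENG, C. (2016). Dynamic covariance models. *Journal of the American Statistical Association* **111**, 1196–1207.

DING, Y., LI, Y. AND ZHENG, X. (2021). High dimensional minimum variance portfolio estimation under statistical factor models. *Journal of Econometrics* **222**, 502–515.

FAN, J., LIAO, Y. AND MINCHEVA, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society, Series B* **75**, 603–680.

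FAN, Q., WU, R., YANG, Y. AND ZHONG, W. (2024). Time-varying minimum variance portfolio. *Journal of Econometrics* **239**, 105339.

GOLDBERG, L., PAPANICOLAOU, A. AND SHKOLNIK, A. (2022). The dispersion bias. *SIAM Journal on Financial Mathematics* **13**, 521–550.

GUO, S., BOX, J. AND ZHANG, W. (2017). A dynamic structure for high dimensional covariance matrices and its application in portfolio allocation. *Journal of the American Statistical Association* **112**, 235–253.

GURDOGAN, H. AND SHKOLNIK, A. (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.

KOHLER, M., KRZYŻAK, A. AND WALK, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *Journal of Statistical Planning and Inference* **139**, 1286–1296.

KRIEG, D. AND SONNLEITNER, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis* **44**, 1346–1371.

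KULKARNI, S. AND POSNER, S. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory* **41**, 1028–1039.

LEÓN, C. AND PERRON, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability* **14**, 958–970.

PELGER, M. AND XIONG, R. (2022). State-varying factor models of large dimensions. *Journal of Business and Economic Statistics* **40**, 1315–1333.

SCHMIDT-HIEBER, J. AND ZAMOLODTCHIKOV, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* **30**, 1845–1877.

TSYBAKOV, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

WANG, H., PENG, B., LI, D. AND LENG, C. (2021). Nonparametric estimation of large covariance matrices with conditional sparsity. *Journal of Econometrics* **223**, 53–72.

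WEDIN, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT* **13**, 217–232.

YU, Y., WANG, T. AND SAMWORTH, R. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* **102**, 315–323.
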